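# Break point analysis and the complexity of the continuous length constrained K–drones rural postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP), K drones of limited range must service a set of lines in the plane at minimum total cost. A drone may start or stop servicing a line at any point, which we call a break point. Existing algorithms for general networks restrict the break points to a finite list, with no guarantee that an optimal solution survives, or even that one exists.

We bound the number of break points that are needed. If the lines consist of segments and C² arcs of nonvanishing curvature, and no two of them leave a point in the same direction, then every feasible instance has an optimal solution, with an explicit bound on its break points. For polygonal lines the bound is polynomial in the size of the instance written in unary, provided that K is fixed or that servicing a segment costs strictly more than flying over it. This yields an exact mixed integer second-order cone formulation of the continuous problem, of polynomial size under the same conditions.

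Curved lines behave differently. With segments and quarter circles, deciding feasibility is hard for the existential theory of the reals, even with unary data, and a transcendental break point can be unavoidable. With one C^∞ line and three drones, a feasible instance may have no optimal solution.

**Keywords:** Drones, Rural Postman Problem, length constraints, continuous optimization, exact formulation, existential theory of the reals.

## 1 Introduction

A vehicle in a classical arc routing problem services each required link in one pass. A drone can leave a line halfway, fly straight to another one, and leave the remainder to a different drone. Campbell et al. [5] introduced arc routing problems with this freedom, among them the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP). They model the inspection of power lines, pipelines and railways.

The LC K-DRPP is a continuous problem, and it has been attacked by digitization. Finitely many points are chosen on each line, and the resulting discrete problem, the LC K-RPP, is solved. Campbell et al. [6] give a matheuristic that selects the points. In [7], which is our starting point, they study the polyhedron of a relaxation of the LC K-RPP and use a branch-and-cut algorithm inside a procedure that searches for a few significant points. Later drone models [8, 9] are also solved through discrete counterparts.

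The lower bounds of these methods apply only to the digitized instance. To our knowledge, it was not known how many points the continuous problem needs, whether its optimum is attained, or whether it has an exact finite formulation. In network location, such questions are settled by finite dominating sets [13]. Here the obstacle is the length limit. Removing a break point moves work from one drone to another, and the second drone may have no range to spare.

The closest exact results concern restricted models. Bereg et al. [4] solve in polynomial time the covering of collinear segments by tours of bounded length. Díaz-Báñez et al. [10] prove that the makespan version with two drones is strongly NP-hard. Puerto and Valverde [14] and Amorosi et al. [2] give mixed integer conic models with continuous entry and exit points, but the number of such points is fixed by the model. Algebraic obstructions are known for another covering problem, lawn mowing [12].

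We prove four results.

1. For *regular* instances (segments and C² arcs of nonvanishing curvature, meeting at nonzero angles), the optimum is attained whenever the instance is feasible. We give an explicit bound on the break points, exponential only in K (Theorem 1).
2. For polygonal lines whose service is strictly more expensive than flight, the bound is polynomial in K as well (Theorem 2). Both bounds depend on the geometry. They lead to an exact formulation for polygonal lines (Theorem 4).
3. Smoothness cannot replace regularity: the optimum may fail to exist (Theorem 3).
4. With segments and quarter circles, feasibility is ∃ℝ-hard (Theorem 5). Unless NP = ∃ℝ, the problem therefore has no polynomial-time reformulation as a rational mixed integer linear program. Some feasible instances become infeasible under every digitization by algebraic points.

Two auxiliary arguments adapt known ones. Lemma 3 is an exchange argument of the kind used for split deliveries [11], and Step 1 in the proof of Theorem 2 is a form of the patching lemma for the Euclidean TSP [3].

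Section 2 defines the problem, and Section 3 bounds the number of break points. The formulation is given in Section 4 and the hardness result in Section 5. Section 6 contains the conclusions. The two longest proofs are in the Appendix.

## 2 The LC K–DRPP and its break points

An instance consists of a depot $o\in\mathbb R^2$, a number $K$ of drones, a limit $L$, and a set of lines cut into $n$ *edges*. An edge is a simple $C^1$ arc with two distinct endpoints. The *vertices* are these endpoints and the depot. The interior of an edge contains no vertex and no point of another edge.

As in [7], edge $e$ has a service cost $c^s_e$, not smaller than its length, and a part of $e$ costs in proportion to its length. The *rate* of $e$ is $c^s_e$ divided by its length. The largest rate is denoted by $c\ge1$.

A *route* is a closed walk from $o$ with finitely many moves. A move either services a subarc of an edge or is a *deadhead*, a straight flight charged at its Euclidean length. The cost of a route is its *load*. A *solution* consists of $K$ routes that together service all the edges. It is *feasible* if no load exceeds $L$. The LC K-DRPP asks for a feasible solution of minimum total load.

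Dropping repeated service and merging consecutive deadheads increases no load. We may thus assume that the edges are partitioned into *pieces* of positive length, each serviced once, and that deadheads (possibly of length zero) alternate with pieces along each route. A *break point* is an end of a piece that is not a vertex. Two piece ends meet there, each attached to one deadhead.

A solution *dominates* another if it gives no drone a larger load. It *improves* the other if, in addition, its total load is smaller. A solution is *irreducible* if it is not improved by one with at most as many break points, nor dominated by one with fewer.

**Lemma 1** *Every solution is dominated by an irreducible solution.*

**Proof:** Let the solution have $N$ break points. With at most $N$ break points, there are finitely many ways to distribute them among the edges and to assign, order and orient the pieces. For each way, the loads are continuous in the positions of the break points. These positions range over a compact set if we allow pieces of length zero, which can then be deleted. Hence some dominating solution with at most $N$ break points has minimum total load. Among those, take one with fewest break points. ♦

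In an irreducible solution, no deadhead joins the two piece ends at the same break point, since the two pieces could be merged.

## 3 The number of break points

### 3.1 Regular instances

An instance is *regular* if every edge is a segment or a $C^2$ arc whose curvature vanishes nowhere, and no two edges leave a vertex in the same direction. It is *polygonal* if all edges are segments. Polygonal instances are regular.

Let $\theta$ be the smallest angle between two edges at a vertex, with $\theta=\pi$ if no two edges meet. Put
$$\kappa=\sin^2(\theta/2),\qquad \varepsilon=\kappa/(8c).$$
Let $d$ be the least distance from a vertex to another vertex or to an edge not incident with it.

**Lemma 2** *In a regular instance, there are $\delta>0$ and two subarcs of each edge, one starting at each endpoint and at distance more than $\delta$ from each other (its end parts), such that the following hold for interior points $p,q$ of edges with $0<|pq|<\delta$.*

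*(a) If $p,q$ are on different edges, they lie in end parts at a common vertex. When both move towards that vertex at unit speed, $|pq|$ decreases at rate at least $\kappa$.*

*(b) If $p,q$ are on the same curved edge, $|pq|$ has negative second derivative in the arc length position of $p$. The acute angles $\alpha_p,\alpha_q$ between $pq$ and the edge satisfy*
$$|\cos\alpha_p-\cos\alpha_q|<\min\{\varepsilon(1-\cos\alpha_p),\ |pq|/\delta\}.$$

*In a polygonal instance we can take $\delta=\frac d4\sin(\theta/2)$ and end parts of length $d/4$.*

**Proof:** (a) Let $p,q$ be at arc lengths $s,t$ from a common vertex, on edges with unit tangents $a,b$ forming an angle $\psi\ge\theta$. If the edges are straight, then $|pq|\ge(s+t)\sin(\theta/2)$, and the rate of decrease is
$$\frac{(a-b)\cdot(sa-tb)}{|pq|}=\frac{(s+t)(1-\cos\psi)}{|pq|}\ge 2\kappa. \tag{1}$$
Segments with no common vertex are at distance at least $d$, so the polygonal case follows.

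For curved edges, the tangents differ from $a,b$ by $o(1)$, and $p-q$ differs from $sa-tb$ by $o(s+t)$. The rate is therefore at least $\kappa$ in short enough end parts. By compactness, all other pairs of points on different edges are a positive distance apart.

(b) Let $\ell=|pq|$ and let $k$ be the absolute curvature at $p$. Uniformly as $\ell\to0$, both angles equal $(1+o(1))k\ell/2$. The second derivative is $\sin^2\alpha_p/\ell-k\sin\alpha_p=-(1+o(1))k^2\ell/4$. ♦

Consider a feasible irreducible solution of a regular instance. A deadhead shorter than $\delta$ between two break points is a *chord* if they are on the same edge, and a *hop* otherwise.

**Lemma 3** *At most $3K$ break points are incident with two chords.*

**Proof:** Otherwise there are $K+1$ such points, no two joined by a deadhead, because each point has at most two neighbors. Choose velocities for them, not all zero, so that all $K$ loads have derivative zero. By Lemma 2(b), each load is locally constant along this motion or has negative second derivative.

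If a point on a curved edge moves, the second case occurs, and a small step improves the solution. If not, all loads remain constant until some piece shrinks to a point, and we obtain a dominating solution with fewer break points. Both cases contradict irreducibility. ♦

A break point is *exceptional* if it is incident with two chords, or with a deadhead that is neither a chord nor a hop. At most $KL/\delta$ deadheads have length at least $\delta$, and at most $2n+2K$ have an end at a vertex. So there are at most $B-n$ exceptional points, where
$$B=2KL/\delta+3n+5K.$$
Every other break point is an end of a hop, and hence lies in an end part.

**Theorem 1** *In a regular instance, every feasible solution is dominated by one with at most $B\,(221c/\kappa)^K$ break points.*

**Proof:** By Lemma 1, we may assume that the solution is irreducible. Number the drones so that their numbers of hops satisfy $h_1\le\dots\le h_K$, and put $B_j=B+2(h_1+\dots+h_j)$. There are at most $B_K$ break points. It suffices to show that
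$$h_{j+1}\le110\,cB_j/\kappa,\qquad j=0,\dots,K-1, \tag{2}$$
since then $B_{j+1}\le221cB_j/\kappa$.

Suppose that (2) fails for some $j$. Call drones $1,\dots,j$ *poor* and the others *rich*. We will freeze some break points and move the rest *inwards*, that is, towards the vertex of their end part.

*The frozen points.* Let $F_0$ contain the exceptional points and the ends of the hops of poor drones. Then $|F_0|+n\le B_j$. A break point outside $F_0$ is incident with a hop of a rich drone. It is therefore incident with at most one deadhead of a poor drone, and that deadhead is a chord.

Form $F_1$ by adding to $F_0$ the other end of each poor drone's chord with an end in $F_0$. Then $|F_1|\le3|F_0|$. The chords of poor drones with an end outside $F_1$ are pairwise without common ends and have both ends outside $F_1$. Call them *free*.

Give a piece end at a break point outside $F_0$ the sign $+1$ if the piece grows when the point moves inwards, and $-1$ otherwise. The two signs of a piece cancel if its ends are in the same end part. For any $F\supseteq F_0$, at most $2|F|+4n$ piece ends at break points outside $F$ are not cancelled in this way by an end outside $F$. Indeed, the other end of such a piece is in $F$, is a vertex, or is in the other end part.

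For a poor drone $k$ and an edge $e$, let $\sigma_{ke}$ be the sum of the signs of its piece ends on $e$ outside $F_1$. Then $\sum|\sigma_{ke}|\le2|F_1|+4n$. These ends are paired by free chords, each contributing $0$ or $\pm2$. By freezing both ends of $|\sigma_{ke}|/2$ free chords, we make each sum zero. The resulting set $F_2$ of frozen points satisfies $|F_2|\le9|F_0|+4n$.

*The motion.* Move all break points outside $F_2$ inwards at unit speed. The service cost of a poor drone is constant, and so are the lengths of its chords on straight edges.

For each moving chord $pq$ of a poor drone on a curved edge, change the speed of $p$ by $\pm\varepsilon$, with the sign that favors this drone. The partial derivative of its load at $p$ has absolute value at least $1-\cos\alpha_p$. By Lemma 2(b), the gain exceeds the change in the length of $pq$ caused by the common motion. Thus each poor drone has a locally constant load or a negative derivative.

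For a rich drone $k$, the derivative of the load is bounded by the sum of the following terms.

- Service contributes at most $c(2|F_2|+4n)\le18cB_j$.
- Each hop with both ends moving contributes at most $-\kappa$. At most $2|F_2|\le18B_j$ deadheads have a frozen end, and each contributes at most $1$. Together these give at most $-\kappa h_k+36B_j$.
- Chords with both ends moving contribute at most $L/\delta\le B_j$, by Lemma 2(b).
- Speeds were changed only at ends of hops, and this adds at most $2h_k\varepsilon(c+1)\le\kappa h_k/2$.

The sum is at most $55cB_j-\kappa h_k/2<0$. A small step therefore improves the solution, a contradiction. ♦

With the compactness argument of Lemma 1, this gives the following.

**Corollary 1** *In a regular instance, among all the solutions that dominate a given feasible solution there is one of minimum total load. Every feasible regular instance has an optimal solution that satisfies the bound of Theorem 1.*

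### 3.2 Polygonal lines

The exponent $K$ arises because a poor drone cannot absorb any loss. It can be removed by letting drones pay one another through distant break points.

**Theorem 2** *There is an absolute constant $Q_0$ with the following property. Consider a polygonal instance whose rates are all at least $1+\gamma$, with $\gamma>0$, and let*
$$Q=\max\{B,\ c,\ 1/\kappa,\ 1/\gamma,\ Q_0\}.$$
*Then every feasible solution is dominated by one with at most $Q^{42}$ break points.*

**Proof:** See the Appendix. ♦

We have not tried to reduce the exponent. Since both theorems are statements about domination, they also apply to minimizing the largest load.

### 3.3 A smooth instance with no optimal solution

**Theorem 3** *There is a feasible instance with $K=3$, whose lines are two triangles and the graph of a $C^\infty$ function, that has no optimal solution.*

**Proof:** Let $o=(0,0)$ and $I_s=[4^{-s},2\cdot4^{-s}]$ for $s\ge1$. Take a $C^\infty$ function on $[0,1]$ that is positive in the interiors of the $I_s$ and zero elsewhere. Let $a_s$ be the length of its graph over $I_s$ (the $s$-th *bump*) minus the length of $I_s$. By scaling down the bumps, we can ensure $a_1\le1/2$ and $a_{s+1}\le a_s/3$. The graph has rate 1.

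Let $A_1$ and $A_2$ be the sums of the $a_s$ over odd and even $s$. Add two small triangles that share the vertex $(1,0)$ and are otherwise disjoint and contained in $x>1$. Their service costs are $10-A_1$ and $10-A_2$. Let $L=12$. The total service cost is 21.

One drone cannot service both triangles. So almost every vertical line with $0<x<1$ is crossed at least four times, at least three of them by deadheads. Every feasible solution therefore costs at least 24.

Let $\rho$ be the right end of some $I_s$. Let drone 3 service the graph over $[0,\rho]$. Drone 1 services the first triangle, the remaining odd bumps and the remaining flat parts. Drone 2 services the second triangle and the remaining even bumps. Otherwise they fly along the axis. This is feasible and costs $24+2\rho$, so the infimum is 24.

Suppose that an irreducible feasible solution costs 24. Then only two drones move, both have load 12, and each crosses almost every such vertical line exactly twice. All deadheads of positive length are horizontal and lie in $0\le x\le1$. In particular, each of the two drones services one whole triangle.

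No break point has positive height. At the leftmost such point both deadheads would lead to the right, so the drone servicing the piece on the right would turn back and cross nearby vertical lines four times. Hence each bump is serviced by a single drone.

The bumps of the drone with the first triangle must have $\sum a_s=A_1$. As $a_{s+1}\le a_s/3$, they are exactly the odd ones. This requires infinitely many moves. ♦

## 4 An exact formulation for polygonal lines

Consider a polygonal instance, and let $N$ be an integer bound on the break points given by Theorem 1 or 2. Divide edge $e=a_eb_e$ at the points $P_{ei}=a_e+t_{ei}(b_e-a_e)$, where
$$0=t_{e0}\le t_{e1}\le\dots\le t_{e,N+1}=1$$
are variables. Drone $k$ has $J=n+N$ consecutive slots. Slot $j$ starts at $p^{kj}\in\mathbb R^2$, ends at $q^{kj}\in\mathbb R^2$ and costs $w^{kj}$. We set $q^{k0}=p^{k,J+1}=o$.

The binary variable $x^{kj}_{eis}$ takes the value 1 if this slot services the $i$-th piece of $e$ in direction $s\in\{0,1\}$. Let $M$ exceed every $c^s_e$ and twice the diameter of the vertex set. We minimize $\sum_k z^k$ subject to the following constraints, for all values of the free indices:

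$$\sum_{e,i,s}x^{kj}_{eis}\le1,\qquad t_{ei}-t_{e,i-1}\le\sum_{k,j,s}x^{kj}_{eis}, \tag{3}$$

$$\|p^{kj}-P_{e,i-1+s}\|+\|q^{kj}-P_{e,i-s}\|\le M(1-x^{kj}_{eis}), \tag{4}$$

$$w^{kj}\ge c^s_e(t_{ei}-t_{e,i-1})-M(1-x^{kj}_{eis}),\qquad w^{kj}\ge\|p^{kj}-q^{kj}\|, \tag{5}$$

$$\sum_{j=1}^Jw^{kj}+\sum_{j=0}^J\|q^{kj}-p^{k,j+1}\|\le z^k\le L. \tag{6}$$

Constraints (3) put at most one piece in each slot and assign every piece of positive length. Constraints (4) and (5) fix the ends and the cost of a used slot, and (6) limits the loads.

**Theorem 4** *This mixed integer second-order cone program is feasible exactly when the polygonal instance is, and it has the same optimal value. Suppose that the lines are $m$ segments, which may cross but not overlap, and that the coordinates, the service costs and $L$ are integers of absolute value at most $U$. Then the program has size polynomial in $m$, $K$ and $U$ if $K$ is fixed, or if every segment has a service cost greater than its length.*

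**Proof:** A feasible point describes routes with loads at most $z^k$ that service all the edges. Conversely, a feasible solution with at most $N$ break points has at most $J$ pieces. It gives a feasible point, with the unused slots placed last, at the depot. Theorems 1 and 2 now prove the first statement.

For the second, cut the segments at their intersections and at the depot. Then $n=O(m^2)$, and the vertices are rational with denominators $O(U^2)$. Hence $1/d$, $1/\kappa$ and $c$ are $U^{O(1)}$. If an integer cost exceeds the length of its segment, their squares differ by at least 1, so $1/\gamma=O(U^2)$. Thus $N$ is polynomial in both cases. ♦

Every relaxation of this program gives a lower bound for the continuous problem. Moreover, polygonal instances with rational data can be solved exactly by Tarski's decision method [15], and the feasible ones have an optimal solution with algebraic break points.

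## 5 The complexity of the LC K–DRPP with circular arcs

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP. Abrahamsen et al. [1] proved that the following problem, ETR-INV, is ∃ℝ-complete: decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 5** *Consider regular instances whose edges are segments and quarter circles, with integer data, and in which every service cost exceeds the length of its edge. The number $K$ is part of the input.*

*(a) Deciding feasibility is ∃ℝ-hard, even if all the numbers are bounded by a polynomial in $n$.*

*(b) Let $\xi\in(0,1)$ be any algebraic number, or the transcendental number $\frac2\pi\arcsin\frac13$. There are a feasible instance and integers $a$ and $b>0$ such that every feasible solution has a break point with abscissa $a+b\xi$.*

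**Proof:** See the Appendix. ♦

Apart from the quarter circles, the instances in (a) satisfy the conditions under which Theorem 4 gives a formulation of polynomial size. Feasibility of rational mixed integer linear programs is in NP. So, unless NP = ∃ℝ, no polynomial-time algorithm converts these instances into equivalent programs of that kind, however it chooses the intermediate points. Part (b) shows, without any complexity assumption, that no digitization by algebraic points is exact in general.

## 6 Conclusions

On regular instances the LC K-DRPP needs only a bounded number of break points, and on polygonal ones this gives an exact formulation. On circular arcs the number of break points is still bounded, but their positions can encode arbitrary polynomial equations. On general smooth lines there may be no optimal solution.

Several cases remain open. Theorem 2 does not cover edges of rate exactly 1, for which our bound is exponential in $K$. We do not know whether polygonal instances admit a bound that depends only on $n$ and $K$. Analytic lines with tangential junctions or points of zero curvature fall between Theorems 1 and 3. Finally, the formulation is too large for direct use with the worst-case value of $N$, and sharper bounds would be needed to make it a practical method.

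## A Appendix: Proofs of Theorems 2 and 5

### A.1 Proof of Theorem 2

Among the solutions that dominate the given one, choose $S$ with minimum total load (Corollary 1) and then with fewest break points. Then $S$ is irreducible, and no solution at all improves it. Every break point is exceptional or an end of a hop. So it suffices to show that no vertex has more than $Q^{40}$ hops between its end parts. Suppose that vertex $v$ has more.

Take $v$ as the origin, call $|p|$ the *radius* of $p$, and let $D(t)$ be the disc $|p|\le t$. For $t<d$, the lines meet $D(t)$ in segments issuing from $v$, which we call *rays*. The *star* of radius $t$ is the closed walk from $v$ that services each ray up to radius $t$ and flies back. It costs at most $2nct$.

We will use $n\le Q/3$ and $K\le Q/5$. Put
$$A=2^{Q^2},\qquad \Lambda=(2c/\gamma)^K,\qquad W=Q^{13}.$$
As $\Lambda\le(2Q^2)^Q$, we can choose $Q_0$ so that $A$ exceeds all the fixed powers of $Q\Lambda$ that occur below. All constants hidden in $O(\cdot)$ are absolute.

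**Step 1. Density bounds.** For $t<d$,
$$\text{each route costs at most }Q^2t\text{ inside }D(t). \tag{7}$$
Otherwise, delete the part of the route inside $D(t)$. Add the star of radius $t$, and add as deadheads the sides of the convex polygon through the cut points and the tips of the star. Double those sides that are needed to make all degrees even. The result is connected, contains the depot, and services everything in the disc. The additions cost at most $(2nc+4\pi)t\le Q^2t$, so $S$ is improved.

Let $t<d/4$. If the interval between the radii of the two ends of a hop at $v$ meets $[t,2t]$, the hop has length at least $\kappa t$ inside $D(3t)$. By (7),
$$\text{there are at most }3KQ^2/\kappa\le Q^4\text{ such hops.} \tag{8}$$
Hence fewer than $Q^5$ break points have radius in $[t,2t]$. The *level* of a hop at $v$ is the smaller radius of its ends. Levels are counted with multiplicity. By (8), an interval $[t,2^st]$ with $s\ge1$ an integer contains at most $sQ^4$ levels.

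**Step 2. Choice of scales.** A *stretch* is a sequence of at most $W$ consecutive pieces of an edge incident with $v$. For each pair of distinct drones that service the two end pieces of some stretch, choose such a stretch in which the shorter end piece is as long as possible. The lengths of all pieces in the chosen stretches, and of the deadheads attached to them, are the *critical numbers*. There are fewer than $Q^{15}$.

Some open interval with no critical number contains at least $Q^{24}$ levels. Let $AR$ be the largest of them. At least $Q^{23}$ of these levels are smaller than $R$.

Cut each route into two paths, at the depot and at a point farthest from $v$. Consider their maximal subpaths in $D(2R)$ that meet $D(R)$. Cut each of these at a point closest to $v$, choosing the depot if it is an end of the subpath. Orient the nontrivial parts towards that point, and call them *strands*.

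A strand has its largest radius at its start and its smallest at its end. Each maximal subpath is a whole path or has length at least $R$. By (7), there are at most $4K(Q^2+1)\le Q^3$ strands.

Inside the interval chosen above and below $R$, some open subinterval contains at least $Q^{19}$ levels and no radius of a start or an end of a strand. We can therefore choose $\rho<r$ and $\tau=\rho/A$ such that $[\tau,2r]$ lies in this subinterval and $[\rho,r]$ contains between $Q^{12}$ and $2Q^{12}$ levels. We obtain the following properties.

- **(P1)** No critical number lies in $[\tau,AR]$.
- **(P2)** A strand that meets the annulus $\tau\le|p|\le2r$ starts outside $D(2r)$ and ends in $D(\tau)$. Call it *active*. Everything the routes do in this annulus belongs to active strands.
- **(P3)** At most $W$ pieces of a ray meet the annulus $\rho\le|p|\le2r$. By (8), this annulus contains at most $4Q^{12}+4Q^4+Q$ break points.
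- **(P4)** Some drone $b$ has at least $(Q^{12}-Q^4)/K\ge Q^{11}$ hops with both radii in $[\rho,r]$. By (P2), it enters $D(\tau)$.

**Step 3. Transfers of load.** By (P1), each piece of a chosen stretch, and each deadhead attached to it, is either *long* (longer than $AR$) or *tiny* (shorter than $\tau$). A *handover* is a pair of long pieces of a chosen stretch that belong to different drones and have only tiny pieces between them.

The closed interval $I$ between the two pieces has length at most $W\tau$. It is at distance more than $AR$ from both endpoints of its edge, and so at distance at least $\min\{d,\kappa AR\}>\tau$ from every other edge and from the depot. Thus a tiny deadhead with one end in $I$ has both ends in $I$.

Follow each of the two routes away from its long piece, starting in $I$. After tiny moves in $I$, of total cost $O(cW\tau)$, it takes a long deadhead. Mark the point at distance $\ell=AR/3$ along that deadhead.

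Fix $y_0\in I$, and let $y$ be the point of the edge at signed distance $x$ from $y_0$, where $|x|\le\ell/2$. Let both drones service their long pieces up to $y$ and connect $y$ directly to their marked points. The edge remains serviced. With a suitable sign convention, the loads of the two drones $a,a'$ change by
$$g_ax\quad\text{and}\quad-g_{a'}x,\qquad\text{up to errors }O(cW\tau+x^2/\ell). \tag{9}$$
Each coefficient $g$ is the rate of the edge minus a cosine, so it lies in $[\gamma,2c]$. These modifications take place outside $D(2R)$, and different handovers modify different parts of the routes.

The handovers define a graph on the drones. Call its components *teams*. Choose a spanning tree of each team, and weights $\lambda_k\in[1,\Lambda]$ such that $\lambda_ag_a=\lambda_{a'}g_{a'}$ for every handover in the tree.

If two drones each service a subsegment of length at least $\tau$ of a piece on the same ray within $\rho\le|p|\le2r$, they are in the same team. Indeed, by (P3) and (P1), their chosen stretch has two long end pieces. Consecutive long pieces in it belong to one drone or form a handover.

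*Claim. Let $\rho\le t\le2R$. Suppose that a solution differs from $S$ only inside $D(2R)$, and that it increases each load by at most $\Delta_k$, where $|\Delta_k|\le Q^{11}t$. Call a team $T$ solvent if $\sum_{k\in T}\lambda_k\Delta_k\le-t/Q^7$. It is impossible that some team is solvent and $\Delta_k\le0$ for all drones outside solvent teams.*

To prove this, take a solvent team and let
$$s=\frac{\sum\lambda_k\Delta_k}{\sum\lambda_k}\le-\frac{t}{Q^8\Lambda}.$$
The numbers $u_k=s-\Delta_k$ satisfy $\sum\lambda_ku_k=0$. Solving from the leaves of the tree, we find displacements at its handovers whose linear effect in (9) on drone $k$ is $u_k$. They satisfy $|x|\le\sum\lambda_k|u_k|/\gamma\le2Q^{13}\Lambda t$.

Since $\tau\le t/A$ and $\ell\ge At/6$, the errors in (9) total $(Q\Lambda)^{O(1)}t/A<|s|$. So every load in the team ends below its value in $S$. Doing this for all solvent teams improves $S$, which proves the claim.

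**Step 4. Strands in the team of $b$.** Write the cost of an active strand $\sigma$ within $r\le|p|\le2r$ as $(1+e_\sigma)r$. By (P2) and (7), $0\le e_\sigma\le2Q^2$. We show that, if $\sigma$ belongs to a drone $k$ in the team of $b$, then
$$\lambda_ke_\sigma\le2Q^4\lambda_b. \tag{10}$$

This is clear for $k=b$. Otherwise, let $p$ be the first point of $\sigma$ with radius $2r$, let $z$ be its end, and let $t\in[2r,2R]$ be the largest radius from $p$ onwards. The part from $p$ to $z$ costs at least $(1+e_\sigma)r+(r-\tau)+2(t-2r)$, while $|pz|\le2r+\tau$. Replacing it by a deadhead saves at least
$$e_\sigma r+2(t-2r)-2\tau\ \ge\ e_\sigma t/Q^2-2\tau.$$

All the abandoned service lies in $D(t)$. Drone $b$ enters $D(\tau)$, so it can add the star of radius $t$ for at most $Q^2t$. By the claim,
$$\lambda_bQ^2t-\lambda_k(e_\sigma t/Q^2-2\tau)>-t/Q^7,$$
and (10) follows.

**Step 5. The contradiction.** We modify $S$ in three stages. An amount is *negligible* if it is $(Q\Lambda)^{O(1)}\tau$.

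(i) Restrict the pieces to the annulus $\rho\le|p|\le2r$, and call a restricted piece *short* if its length is less than $\tau$. By (P3), every maximal run of short pieces on a ray has length at most $W\tau<\rho$ and adjoins a piece that is not short. Let the drone of that piece also service the run, by an out-and-back detour. The extra cost is negligible. By Step 3, the part of each ray in the annulus is now fully serviced by a single team, its *owner*.

(ii) Let $\varphi$ be the map that preserves directions from $v$ and replaces radius $t$ by $f(t)$, where

- $f(t)=\max\{0,t-\rho\}$ for $t\le r$,
- $f$ is affine on $[r,2r]$,
- $f(t)=t$ for $t\ge2r$.

This map fixes the depot and maps each ray onto itself. It does not increase lengths in $D(r)$, it collapses $D(\rho)$ to $v$, and it multiplies lengths in $r\le|p|\le2r$ by at most $1+\rho/r$.

Apply $\varphi$ to the routes of the team of $b$. Deadheads are first cut at radius $2r$, and their images are replaced by segments. The rays owned by this team remain fully serviced.

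Each active strand gains cost at most $\rho(1+e_\sigma)$ in the outer annulus, and loses at least $\rho-\tau$ in $D(\rho)$. So a drone $k\ne b$ of the team gains load at most $\rho\sum e_\sigma$, summed over its active strands, plus a negligible amount. By (7), $\sum e_\sigma\le2Q^2$.

For $b$, formula (1) shows that each hop in (P4) becomes shorter by at least $\kappa\rho$. Its load changes by at most $(2Q^2-Q^{10})\rho$ plus a negligible amount.

(iii) The route of $b$ now passes through $v$. Add to it the star of radius $2\rho$, at cost at most $2Q^2\rho$. All the lines are now serviced.

On each ray owned by another team, Step 1 gives a subsegment of a single piece, within $\rho\le|p|\le2\rho$, of length at least $\rho/Q^5>\tau$. Its drone belongs to the owner and can now fly over it without servicing it. This saves at least $\gamma\rho/Q^5\ge\rho/Q^6$.

Take these bounds on the changes of load as the $\Delta_k$, with $t=\rho$. Every owner other than the team of $b$ is solvent. For the team of $b$, inequality (10) and the bound of $Q^3$ on the number of strands give
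$$\sum\lambda_k\Delta_k\le\lambda_b\rho\,(2Q^7+4Q^2+1-Q^{10})\le-\rho.$$
The remaining teams are unchanged. This contradicts the claim. ♦

### A.2 Proof of Theorem 5

**Step 1. Arc systems.** On $[0,1]$, define
$$u(x)=\tfrac2\pi\arcsin x,\qquad g_\alpha(x)=\alpha\,u(x)-\tfrac12\big(1-\sqrt{1-x^2}\big)-2x\quad(\alpha=1,2).$$
An *arc system* is a system
$$\sum_{j=1}^{\nu}f_{ij}(x_j)=b_i\quad(i=1,\dots,m),\qquad x\in[0,1]^\nu, \tag{11}$$
where $b_i$ is rational and each $f_{ij}$ is $g_1$, $g_2$, or a linear function $ax$ with rational $a\ge-1$. Every rational linear equation has this form after scaling.

Since $0\le u(x)\le x$, we have $-5/2\le g_1\le0$. Hence the equations $g_1(x)+3s=0$ and $g_2(x)+3s-w=0$ express $w=u(x)$, with an auxiliary variable $s\in[0,1]$.

For $x\in[0,1/2]$, the equations
$$w=u(x),\qquad w'=u(y),\qquad w'+2w=1,\qquad y+2z=1$$
express $z=x^2$, because $y=\cos\pi w=1-2x^2$. Products of numbers in $[0,1]$ follow from
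$$xy=8\Big[\big(\tfrac{x+y}4\big)^2-\big(\tfrac x4\big)^2-\big(\tfrac y4\big)^2\Big].$$

Writing each variable as $X=1/2+3x/2$, we convert an ETR-INV instance into an equivalent arc system of linear size, with coefficients from a fixed finite set.

The minimal polynomial and an isolating interval of an algebraic $\xi\in(0,1)$ give a solvable arc system that forces $x_1=\xi$. We can also force $x_1=\xi:=u(1/3)$. This number is irrational, since $2\cos\pi\xi=14/9$ is not an algebraic integer. The Gelfond–Schneider theorem implies that $e^{i\pi\xi/2}$ is transcendental for every algebraic irrational $\xi$. Here $e^{i\pi\xi/2}=(\sqrt8+i)/3$, so $\xi$ is transcendental.

It remains to convert (11) into an instance whose break points reveal $x$.

**Step 2. The lines.** Put
$$K=2m+\nu+1,\qquad R=100\nu K,\qquad H=2\nu(K-1).$$
We build $K$ disjoint staircases, called *lanes*. Lane $k$ has vertical *risers* $j=0,\dots,\nu$ at abscissas $R((K+1)j+K-k)$. Riser 0 starts at height 0, and riser $\nu$ ends at height $(\nu+1)R$. For $1\le j\le\nu$, *tread* $j$ runs rightwards from the top of riser $j-1$ to the foot of riser $j$.

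Let $Z_j=R((K+1)j-1)$. The part of tread $j$ in the *strip* with abscissas in $[Z_j,Z_j+\frac12]$ is its *ramp*.

- In lanes $k=1$ and $k=K$, tread $j$ is horizontal, at height $jR+k$.
- In any other lane $k$, it is horizontal at height $jR+k+\frac12$ left of the strip, and at height $jR+k$ right of it. The ramp descends along a segment, or along the quarter circle of radius $\frac12$ centered at $(Z_j,jR+k)$.

Place the depot at $(-R,-R)$, and join it by a segment to the start of each lane. From the end of lane $k$, go up $K+1-k$ units, then left to abscissa $-R-(K+1-k)$, and then straight to the depot. We obtain $K$ closed curves that meet only at the depot and form a regular instance.

On riser $j$ of each lane, the unit segment starting at height $jR+R/2$ is a separate edge, a *key* of *layer* $j$. Every edge that is neither a key nor a ramp costs twice the $\ell_1$-distance between its ends.

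For the ramp of tread $j$ in lane $k$, let $F_{jk}(x)$ be the service cost of its part left of abscissa $Z_j+x/2$, minus the height lost along that part. We have:

- $F_{jk}(x)=2x$ for a horizontal ramp of cost 2;
- $F_{jk}(x)=2x+ax$ for a descending segment of cost $5/2+a$;
- $F_{jk}(x)=2x+g_\alpha(x)$ for a quarter circle of cost $\alpha$.

Each of these costs exceeds the length of the ramp. Choose the ramps so that $F_{jk}(x)=2x+f_{ij}(x)$ if $k=\nu+2i-j+1$ with $1\le i\le m$, and $F_{jk}(x)=2x$ otherwise. The lanes of the first kind satisfy $3\le k\le K-1$.

**Step 3. The intended routes.** Let $x\in[0,1]^\nu$, and read lane numbers modulo $K$. Drone $k$ services riser $j$ of lane $k-j$, for every $j$, and the connections of its first and last risers to the depot. It services tread $j$ of lane $k-j+1$ up to abscissa $Z_j+x_j/2$, flies vertically to lane $k-j$, and services the rest of that tread.

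These routes service every edge once, and their deadheads have total length $H$. The cost of drone $k$ on tread $j$, including the deadhead, is a constant plus $F_{j,k-j+1}(x_j)-F_{j,k-j}(x_j)$. Hence, excluding keys, the loads are

- $C_k+\big(\sum_jf_{ij}(x_j)-b_i\big)$ for $k=\nu+2i$,
- $C_k-\big(\sum_jf_{ij}(x_j)-b_i\big)$ for $k=\nu+2i+1$,
- $C_k$ for $k\le\nu+1$,

where the $C_k$ are rational constants. Their sum $T$ equals $H$ plus the service cost of all edges other than keys.

Take an integer $M>2T+\max|C_k|$, and let $L=4M(\nu(\nu+1)K+1)$. The intended keys of drone $k$ in layers $1,\dots,\nu$ have *label* $k$ and cost $M(\nu K+k)$ each. Its key in layer 0 costs
$$L-\nu M(\nu K+k)-C_k>L/2.$$
The intended routes are feasible exactly when $x$ solves (11). The total service cost of the instance is $KL-H$.

**Step 4. The keys are serviced as intended.** Consider any feasible solution. Its deadheads have total length at most $H$, and every load lies in $[L-H,L]$.

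The points of a riser within $R/4$ of its key are at distance more than $H$ from everything outside that riser. So a deadhead with an end there runs along the riser. As $H<R/4$, we can choose two *gates* in this range, one on each side of the key, that are not piece ends and lie on no deadhead along the riser. Each gate is traversed exactly once. Consequently, a single drone visits the part between the gates, once, and services the key.

No drone can service two keys of layer 0, so each services one. Number the drones accordingly. The cost of the other keys of drone $k$ is a multiple of $M$, and it differs from $\nu M(\nu K+k)$ by at most $H+T+|C_k|<M$. It is therefore equal to $\nu M(\nu K+k)$.

This forces exactly $\nu$ keys, with labels summing to $\nu k$. Drone 1 must take the $\nu$ keys with label 1. By induction on $k$, every drone takes its intended keys.

**Step 5. The loads are those of intended routes.** For $1\le j\le\nu$, let *zone* $j$ consist of the parts of the lanes between the upper gates of layer $j-1$ and the lower gates of layer $j$. No deadhead joins a zone to a point outside it. Each drone thus makes one *passage* through zone $j$, which we orient from layer $j-1$ to layer $j$. The passages go from lane $k$ to lane $k-1$, for $k=2,\dots,K$, and from lane 1 to lane $K$.

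In zone $j$, let $\eta$ be the height on the treads. Extend it as a constant along each riser. Every deadhead $pq$ of positive length in the zone satisfies
$$|\eta(p)-\eta(q)|\le|pq|,$$
with equality only if it is vertical and joins two treads. This is clear for two tread points, or for two points of one riser. Within distance $H$ of riser $j$ of lane $k$, the zone contains only that riser and treads of lanes at most $k$, which are not above its foot. Within distance $H$ of riser $j-1$, it contains only that riser and treads of lanes at least $k$, which are not below its top. So the inequality is strict in the remaining cases.

The absolute changes of $\eta$ between the ends of the $K$ passages sum to $2(K-1)+(K-2)/2$. Service accounts for a total variation of $(K-2)/2$. Hence each zone contains deadheads of length at least $2(K-1)$.

These bounds add up to $H$, so they are all tight. All deadheads of positive length are vertical and join two treads of a zone, and $\eta$ is monotone along each passage.

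Almost every vertical line meets exactly as many treads of zone $j$ as there are passages with one end on each side of it. Each of those passages therefore crosses it once, and no other passage does. Thus the abscissa is nondecreasing along every passage. At almost every abscissa of the strip, the $K$ passages service the $K$ ramps, one each.

Along the passage from lane 1 to lane $K$, $\eta$ is nondecreasing, so it services no part of a descending ramp. Within the strip, it services lane 1 up to some abscissa $Z_j+x_j/2$, with $x_j\in[0,1]$, and lane $K$ afterwards. By monotonicity of $\eta$, the passage from lane $k$ to lane $k-1$ can only service these two lanes.

Left of $Z_j+x_j/2$, lane 1 is taken, so the passage from lane 2 is on lane 2. Then the passage from lane 3 is on lane 3, and so on. Right of that abscissa, lane $K$ is taken, and the same argument from the top puts each passage on its final lane. So the ramps are serviced as in the intended routes for $x$.

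Outside the strip, a passage services its two risers and a horizontal length fixed by their abscissas, all at rate 2. Its deadheading equals its absolute change of $\eta$ minus the height it loses on ramps. The remaining parts of the lines are serviced by the drones of the adjoining keys, as no deadhead of positive length ends there.

All loads therefore equal those of the intended routes for $x$, and feasibility implies that $x$ solves (11). If $0<x_1<1$, there is a break point at abscissa $Z_1+x_1/2$.

Finally, multiply all coordinates, costs and $L$ by a common denominator. For the systems obtained from ETR-INV, this denominator is bounded and all numbers are polynomial in $m+\nu$. This proves (a). The systems that force $x_1=\xi$ prove (b). ♦
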